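\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\hat{\mathbf{y}}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\sign}{sign}

\title{Exposing Bias via Low-Degree Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alabdulmohsin (2020) proved that a non-constant deterministic classifier is biased within some group whenever the features carry information about the sensitive attribute. That group is more complex than the classifier itself. We determine how far the theorem can be strengthened by requiring the group to be simple. Suppose that polynomial thresholds of degrees $k$ and $j$ predict the decision and the attribute with advantages $\alpha$ and $\beta$, and let $\kappa=\max\{0,\alpha+\beta-1\}$. We prove that the unavoidable bias on groups of degree $r$ passes through four regimes, $0$, $\Theta(\kappa^2)$, $\Theta(\kappa)$ and $\Theta(\alpha\beta)$. The transitions occur exactly at $r=\max\{j,k\}$, $r=j+k$ and $r=j+k+\max\{j,k\}$. For balanced classes, the value in the second regime is exactly $\kappa^2$. In particular, halfspaces expose a deterministic linear classifier under every distribution in which the attribute is linearly predictable, but with a quadratic loss that cannot be removed. We also determine, up to constants, how this loss depends on the numerical range of the scores. By contrast, the randomized thresholding rule proposed in the same paper can be arbitrarily close to unbiased on all linear and quadratic groups while having constant bias on a cubic one.
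\end{abstract}

\section{Introduction}
Automated decisions about loans, jobs and medical care are increasingly subject to audits. A common audit divides the population into groups and checks, within each group, whether the decision is correlated with a sensitive attribute. This criterion is known as conditional statistical parity \cite{corbett,source}.

The verdict depends on the choice of groups. Let $f:\mathcal X\to[0,1]$ give the probability of a positive decision $\by=1$, and let $\gamma(x)=\Pr(\bs=1\mid\bx=x)$ for a binary sensitive attribute $\bs$. Write $p=\E f$ and $\rho=\E\gamma$. The bias of the partition of $\mathcal X$ into $W$ and its complement is
\[
\bias(W)=\Pr(W)\,\big|C(f,\gamma;W)\big|+\Pr(W^c)\,\big|C(f,\gamma;W^c)\big|,
\]
where $C(\cdot,\cdot\,;W)$ is the covariance conditioned on $\bx\in W$. Theorem 2 of \cite{source} states that every $f:\mathcal X\to\{0,1\}$ satisfies
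\begin{equation}\label{eq:source}
\sup_W\ \bias(W)\ \ge\ \tfrac12\,\E|\gamma-\rho|\cdot\min\{p,1-p\}.
\end{equation}
That paper concludes that groups must be fixed in advance, and it gives a randomized post-processing rule for fixed groups.

The group that proves (\ref{eq:source}) consists of the instances on which $f$ agrees with $\I\{\gamma>\rho\}$. It is an exclusive-or of two models, and one could reasonably dismiss it as contrived. Does the impossibility persist when the groups have to be simple? We take $\mathcal X=\R^d$, which may be a learned representation, and measure simplicity by polynomial degree.

\begin{definition}[Bias at Degree $r$]
A group of degree $r$ is a set $\{x:P(x)>0\}$, where $P$ is a polynomial of degree at most $r$. For $p,\rho\in(0,1)$ and $V=p(1-p)\rho(1-\rho)$, let $B_r$ be the supremum of $\bias(W)/V$ over all groups $W$ of degree $r$.
\end{definition}

A decision or an attribute that looks like noise to simple models can escape every simple group. So we also measure how visible each of them is.

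\begin{definition}[Predictability]
A binary random variable $\mathbf v$ is $\alpha$-predictable at degree $k$ if
\[
\sup_W\ \big\{\Pr(\bx\in W\mid\mathbf v=1)-\Pr(\bx\in W\mid\mathbf v=0)\big\}\ge\alpha,
\]
where the supremum is over all groups of degree $k$.
\end{definition}

\begin{example}
A lender approves the applicants whose linear score exceeds a cutoff. Its decision is $1$-predictable at degree one. If another linear rule guesses gender with balanced accuracy $55\%$, then gender is $0.1$-predictable at degree one. An auditor who may split the applicants by any weighted sum of their features measures $B_1$.
\end{example}

We determine the least possible value of $B_r$, up to constants, for all degrees and all levels of predictability. Table \ref{tab} shows the linear case. Three consequences stand out.

First, the impossibility does not require a contrived group. A deterministic polynomial threshold is exposed by groups that are no more complex than the two models involved. Second, this simplification has a cost. At any degree below that of the exclusive-or, the linear bound (\ref{eq:source}) becomes quadratic at best, and we find the exact constant for balanced classes. Third, randomization can defeat the exclusive-or and every other group of its degree. We find the exact degree at which this stops being possible.

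\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Groups & Deterministic linear $f$ & Arbitrary $f$\\
\midrule
Halfspaces ($r=1$) & $\beta^2$ & $\kappa^2$\\
Quadrics ($r=2$) & $\Theta(\beta)$ & $\Theta(\kappa)$\\
Cubics and beyond ($r\ge3$) & $\Theta(\beta)$ & $\Theta(\alpha\beta)$\\
\bottomrule
\end{tabular}
\caption{The infimum of $B_r$ over distributions without atoms when $p=\rho=1/2$, the decision is $\alpha$-predictable and the attribute is $\beta$-predictable, both at degree one. Here $\kappa=\max\{0,\alpha+\beta-1\}$. The lower bounds in the two entries $\Theta(\beta)$ are essentially (\ref{eq:source}).}
\label{tab}
\end{table}

\section{Related Work}
\textbf{Impossibility Results:} The closest result is (\ref{eq:source}), which concerns deterministic classifiers and unrestricted groups. Our lower bound in the third regime uses its exclusive-or group. The results of \cite{kleinberg,chouldechova} concern conflicts between criteria, and \cite{smola} shows that no finite list of criteria certifies fairness. We are not aware of earlier work that determines how complex the groups must be for an impossibility of the form (\ref{eq:source}) to hold.

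\textbf{Auditing Rich Families of Groups:} Fairness over a whole class of groups was introduced in \cite{kearns,hebert}, and the computational cost of auditing halfspaces is studied in \cite{hsu}. Statistical parity in \cite{kearns,hsu} compares a group with the population, which gives a linear function of the group's indicator. Conditional parity compares the two sensitive classes inside the group, which adds a quadratic term. That term is responsible for our second and fourth regimes. It is a form of Berkson's selection bias \cite{berkson}, whose size for given binary variables is computed in \cite{nguyen}.

\textbf{Guarded Representations:} Our notion of predictability is the classifier-induced divergence of \cite{bendavid}, up to normalization. Work on concept erasure shows that low linear predictability of the attribute implies unconditional parity for linear models \cite{ravfogel,belrose}, and that combining several halfspaces can recover the attribute \cite{ravfogel}. Our lower bound runs in the other direction. If a non-constant deterministic linear classifier has conditional parity on all halfspaces, then the attribute cannot be linearly predictable.

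\textbf{Techniques:} Separating scales so that one term determines the sign of a polynomial is the idea behind Viro's patchworking \cite{viro}. Related lower bounds on the degree needed to combine two halfspaces appear in \cite{minsky,sherstov}. Here we must also control the quadratic term. Section \ref{sec:range} uses the area of the amoeba of a line \cite{passare} and a representation of smooth functions by halfspaces in the manner of \cite{barron}.

\section{Preliminaries}
The variables $\by$ and $\bs$ are independent given $\bx$, so their covariance within a group equals that of $f$ and $\gamma$. A classifier that sees the attribute is covered by including $\bs$ among the features. We assume that $\bx$ has no atoms. Appendix \ref{app:atoms} removes this assumption at the cost of constant factors.

Write $[t]^+=\max\{0,t\}$ and
\[
\phi=\frac{f-p}{p(1-p)},\qquad \psi=\frac{\gamma-\rho}{\rho(1-\rho)}.
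\]
For a set $W$, define
\[
m(W)=\Pr(W),\quad a(W)=\E[\phi1_W],\quad b(W)=\E[\psi1_W],\quad c(W)=\E[\phi\psi1_W],
\]
and let $c_0=c(\mathcal X)$. Then $a(W)=\Pr(W\mid\by=1)-\Pr(W\mid\by=0)$, and $b(W)$ is the same difference for $\bs$. Both $a$ and $b$ change sign under complementation. Hence, with $0/0=0$,
\begin{equation}\label{eq:bias}
\frac{\bias(W)}V=\Big|c-\frac{ab}{m}\Big|+\Big|c_0-c-\frac{ab}{1-m}\Big|.
\end{equation}
A group can therefore reveal bias in two ways: by correlating with the product $\phi\psi$, or by correlating with $\phi$ and with $\psi$ at the same time. Small bias limits both.

\begin{proposition}\label{prop:basic}
Let $B=B_r$. Then $|c_0|\le B$, and there is an interval $J\ni0$ of length $B/2$ that contains $a(W)b(W)$ for every group $W$ of degree $r$. Moreover, for all such groups $W,W'$ and all $t\in[0,1]$,
\[
|c(W)-tc_0|\le2B,\qquad |2c(W)-c_0|\le3B,\qquad |c(W)-c(W')|\le3B.
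\]
\end{proposition}

\begin{proposition}\label{prop:stable}
If two triples $(\by,\bs,1_W)$ can be coupled so that they differ with probability at most $\delta$, then their biases differ by at most $2\delta$.
\end{proposition}

Halfspaces can miss a randomized classifier entirely, even when the features are Gaussian.

\begin{example}
Let $\bx$ be standard Gaussian in $\R^3$ and let $p=\rho=1/2$. Take a nonzero radial $\phi$ supported on $1\le\|x\|\le2$ with $\E\phi=\E[\phi/\|\bx\|]=0$. Take a nonzero radial $\psi$ supported on $\|x\|<1$ with $\E\psi=0$. Both are bounded and scaled so that $f,\gamma\in[0,1]$. Then $c\equiv0$.

Let $W=\{v\cdot x>t\}$ with $\|v\|=1$. By Archimedes' theorem, $v\cdot\bx$ is uniform on $[-R,R]$ given $\|\bx\|=R$. So $a(W)=0$ if $|t|\le1$, and $b(W)=0$ if $|t|>1$. Hence $B_1=0$. Yet both $\by$ and $\bs$ have positive linear predictability, because halfspaces determine a distribution (the Cram\'er--Wold theorem).
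\end{example}

\section{Exposing Bias via Low-Degree Groups}
Fix integers $j,k,r\ge1$, rates $p,\rho\in(0,1)$ and advantages $\alpha,\beta\in(0,1]$. Let $\Phi_r$ be the infimum of $B_r$ over all dimensions, distributions and classifiers with these rates in which $\by$ is $\alpha$-predictable at degree $k$ and $\bs$ is $\beta$-predictable at degree $j$. Thus $\Phi_r$ is the best bound that any impossibility theorem can give under these hypotheses.

\begin{theorem}\label{thm:main}
Let $n=\max\{j,k\}$, $\kappa=[\alpha+\beta-1]^+$ and $\lambda=\max\{|1-2p|,|1-2\rho|\}$.
\begin{enumerate}
\item[(i)] If $r<n$, then $\Phi_r=0$.
\item[(ii)] If $n\le r<j+k$, then $\displaystyle\frac{\kappa^2}{1+5\lambda\kappa}\le\Phi_r\le\frac{\kappa^2}{1-\lambda\kappa}$.
\item[(iii)] If $j+k\le r<j+k+n$, then $\displaystyle\frac25\,\kappa\le\Phi_r\le\frac2V\,\kappa$.
\item[(iv)] If $r\ge j+k+n$, then $\displaystyle\frac{16}{17}\,\alpha\beta\le\Phi_r\le\frac1{4V}\,\alpha\beta$.
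\end{enumerate}
The upper bounds hold already in $\R^4$. When $\alpha=1$, they hold with $f$ a deterministic threshold of degree $k$.
\end{theorem}

In part (ii), $\Phi_r=\kappa^2$ when $p=\rho=1/2$. For any other rates, $\Phi_r/\kappa^2\to1$ as $\kappa\to0^+$.

\subsection{Finding a Biased Group}
Suppose that $G=\{g>0\}$ predicts the decision and $H=\{h>0\}$ predicts the attribute. The lower bounds in (ii), (iii) and (iv) come from successively admitting the groups
\begin{equation}\label{eq:groups}
W_t=\{h+tg>0\},\qquad \{gh>0\},\qquad W_t'=\{gh\,(h+tg)>0\}.
\end{equation}
As $t$ moves from $0$ to $\pm\infty$, the group $W_t$ turns from $H$ into $G$ or $G^c$. If $\alpha+\beta>1$, it must gain correlation with the decision before it has lost all of its correlation with the attribute. If $\alpha+\beta\le1$, the loss can come first. The group $W'_t$ deals with this case because, for $t>0$, it moves the same instances in the opposite order.

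\subsection{Hiding Bias}\label{sec:hide}
One family of distributions gives the upper bounds in (i), (ii) and (iii). Let $(u,\xi,\zeta)$ be random variables such that $u$ is uniform on $[0,1]$, $\xi\in\{-1,1\}$, and $\zeta\in[-1,1]$ has a density. Let $z$ be uniform on $[0,1]^2$ and independent of them. For a small $\varepsilon$ and a large $L$, set
\begin{equation}\label{eq:embed}
\bx=\big(z_1^k+\xi e^{-L(2-u)},\ \ z_2^j+\varepsilon\zeta,\ \ z_1,\ \ z_2\big).
\end{equation}
The point $\bx$ determines $(u,\xi,\zeta,z)$. The polynomials $g=x_1-x_3^k$ and $h=x_2-x_4^j$ have the signs of $\xi$ and $\zeta$. Because $|g|$ ranges over many scales, a polynomial is typically dominated by a single power of $g$, and that power can only increase with $u$.

\begin{proposition}\label{prop:normal}
Fix $j,k,r$, the law of $(u,\xi,\zeta)$, and $\delta>0$. There exist $\varepsilon$ and $L$ such that every group of degree $r$ agrees, with probability at least $1-\delta$, with a set of the form
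\begin{equation}\label{eq:normal}
T=\big\{\xi^{\,i(u)}F_{i(u)}(\zeta,z)=1\big\}.
\end{equation}
Here $i:[0,1]\to\{0,\dots,\lfloor r/k\rfloor\}$ is nondecreasing, each $F_i$ takes values in $\{-1,1\}$, and $F_i$ does not depend on $\zeta$ when $ik+j>r$.
\end{proposition}

Given $u$, we now let $\xi$, $\sign\zeta$ and $|\zeta|$ be independent, with $|\zeta|$ uniform on $[0,1]$. The decision is informative at small scales and the attribute at large scales:
\begin{equation}\label{eq:instance}
\begin{aligned}
\big(\Pr(\xi=1\mid u),\ f\big)&=\begin{cases}(p,\ \I\{\xi=1\}),&u<\alpha,\\ (1/2,\ p),&\text{otherwise},\end{cases}\\
\big(\Pr(\zeta>0\mid u),\ \gamma\big)&=\begin{cases}(\rho,\ \I\{\zeta>0\}),&u>1-\beta,\\ (1/2,\ \rho),&\text{otherwise}.\end{cases}
\end{aligned}
\end{equation}
The two informative ranges overlap in an interval of length $\kappa$. In regime (ii), with $k\ge j$, a group can follow the attribute only below some scale and the decision only above it. It must split the overlap between them, which yields the square.

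\section{Analysis}
\subsection{Randomized Thresholds}
Let $\eta(x)=\Pr(\mathbf y=1\mid\bx=x)$ be the Bayes regressor. Given the exact score $2\eta-1$, a single group and a width $w\in(0,1)$, the population version of the algorithm of \cite{source} (see also \cite{rto}) solves
\begin{equation}\label{eq:program}
\min_{0\le f\le1}\ \E\big[(w/2)f^2-(2\eta-1)f\big]\qquad\text{s.t.}\qquad \E[(\bs-\rho)f]=0.
\end{equation}
The failure of quadratic groups occurs for the output of this program, however narrow its band of randomization.

\begin{corollary}\label{cor:ramp}
For every $w\in(0,1)$ and $\delta>0$, there is a distribution on $\R^4$ whose Bayes regressor is affine on its support, and for which the solution of (\ref{eq:program}) has $B_2\le\delta$ and $B_3\ge4/17$. Both $\by$ and $\bs$ are $\frac12$-predictable at degree one.
\end{corollary}

\subsection{The Tradeoff with Accuracy}
Theorem \ref{thm:main} treats the decision and the attribute symmetrically. Taking $\beta=1$ constrains every classifier, including nonlinear and randomized ones.

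\begin{corollary}\label{cor:acc}
Let $p=\rho=1/2$, and let $\bs$ and the label $\mathbf y$ be indicators of halfspaces. If $\bias(W)\le\epsilon$ for every halfspace $W$, then the accuracy of $f$ is at most $\frac12+2\sqrt\epsilon$. For every $0<\epsilon\le1/16$, there are instances that come arbitrarily close to this bound. If the constraint holds for all groups of degree two, the accuracy is at most $\frac12+20\epsilon$.
\end{corollary}

\subsection{Numerical Range}\label{sec:range}
The distribution (\ref{eq:embed}) uses scores of very different magnitudes. For deterministic linear classifiers this is necessary, and we can say how wide the range has to be.

\begin{theorem}\label{thm:range}
Let $p=\rho=1/2$, $\beta\in(0,1]$ and $R\ge e^4$. Consider the instances that have affine functions $g,h$ with $f=\I\{g>0\}$, $b(\{h>0\})\ge\beta$, and $1\le|g|,|h|\le R$ almost surely. The infimum of $B_1$ over these instances is
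\[
\Theta\Big(\beta^2+\frac{\beta}{\log^2R}\Big),
\]
with absolute implied constants.
\end{theorem}

For a fixed range, halfspaces therefore recover a bound that is linear in $\beta$. The full quadratic loss sets in when $\log R$ is of order $\beta^{-1/2}$.

\section{Concluding Remarks}
We determined how much of the impossibility theorem of \cite{source} survives when the groups have bounded degree. For a deterministic threshold classifier, the degree of the original exclusive-or group is exactly what a linear bound requires, and groups as simple as the models give a sharp quadratic bound. For a general classifier, predictability alone forces bias exactly from degree $j+k+\max\{j,k\}$ onward.

We have not determined the best constants in regimes (iii) and (iv), or their dependence on $p$ and $\rho$. Theorem \ref{thm:range} covers only the linear case. All of our results concern the existence of a biased group. Finding good predictors $g$ and $h$ is a separate learning problem.

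\section*{Statement of Broader Impact}
These results describe what an audit over simple groups can establish. In particular, a randomized rule may pass a linear or quadratic audit and fail a slightly richer one. The constructions could suggest ways to evade an audit, while the groups in (\ref{eq:groups}) give auditors a one-parameter search that counters them. Whether a disparity within a particular group is a harm is a question that these statistics do not settle.

\appendix
\section{Proof of Propositions \ref{prop:basic} and \ref{prop:stable}}
\begin{proof}[Proof of Proposition \ref{prop:basic}]
Taking $W=\mathcal X$ gives $|c_0|\le B$. Let $v_1$ and $v_0$ be the two expressions inside the absolute values in (\ref{eq:bias}), and let $\omega=ab/(m(1-m))$. Then $|v_1|+|v_0|\le B$ and $v_1+v_0=c_0-\omega$. So $\omega$ lies in $[c_0-B,c_0+B]$, an interval that contains zero. Since $0\le m(1-m)\le1/4$, we can take $J=[(c_0-B)/4,(c_0+B)/4]$. Next,
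\[
c=v_1+(1-m)\omega=mv_1-(1-m)v_0+(1-m)c_0.
\]
Hence $|c-(1-m)c_0|\le B$. Together with $|c_0|\le B$, this gives all three inequalities.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Let $M_{ys}=\Pr(\by=y,\bs=s,W)$. Then
\[
\Pr(W)\,C(\by,\bs;W)=\frac{M_{11}M_{00}-M_{10}M_{01}}{M_{11}+M_{10}+M_{01}+M_{00}}.
\]
Its derivative in $M_{ys}$ is $(y-\E[\by\mid W])(s-\E[\bs\mid W])\in[-1,1]$. The same holds for $W^c$. So the bias is $1$-Lipschitz in the $\ell_1$ distance between the laws of the triples, which is at most $2\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: Lower Bounds}
\subsection{General position}
Choose $g$ of degree at most $k$ and $h$ of degree at most $j$ such that $a(\{g>0\})>\alpha-\delta$ and $b(\{h>0\})>\beta-\delta$. After subtracting suitable small positive constants, we may assume that $g,h\ne0$ almost surely. By dominated convergence, the two inequalities then persist under all sufficiently small changes of the coefficients.

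Add to $g$ and $h$ independent affine functions whose coefficients are uniform in a small ball. For fixed $x\ne x'$, the vector $(g(x),g(x'),h(x),h(x'))$ has a density, so $g(x)h(x')\ne g(x')h(x)$ almost surely. There are no atoms, so by Fubini's theorem some perturbation has this property for almost every pair $(x,x')$. For that perturbation, every nontrivial linear combination of $g$ and $h$ is nonzero almost surely.

Let $G=\{g>0\}$ and $H=\{h>0\}$, and define $W_t,W_t'$ by (\ref{eq:groups}). Then $a(W_t)$ and $b(W_t)$ are continuous in $t$. They converge to their values at $G$ as $t\to\infty$, and to their values at $G^c$ as $t\to-\infty$.

The claimed lower bounds are continuous and nondecreasing in $\alpha$ and $\beta$. It is therefore enough to prove them with $\alpha=a(G)>0$ and $\beta=b(H)>0$. Write $B=B_r$. In all three cases $r\ge n$, so $G$, $H$ and $W_t$ are groups of degree $r$.

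\subsection{Part (ii)}
We may assume that $B<\kappa^2$. Proposition \ref{prop:basic} and $\kappa\le\alpha$ give $|b(G)|\le B/(2\alpha)<\kappa/2$. Since $b(W_0)=\beta>\kappa/2$, there are $t_-<0<t_+$ such that the groups $W_\pm=W_{t_\pm}$ satisfy $b(W_\pm)=\kappa/2$.

For $y,s\in\{0,1\}$, let $\nu_{ys}$ be the measure with density $(1+(y-p)\phi)(1+(s-\rho)\psi)$ with respect to the law of $\bx$. It is nonnegative, because
\begin{equation}\label{eq:pos}
1+(1-p)\phi=\frac fp\ge0,\qquad 1-p\phi=\frac{1-f}{1-p}\ge0,
\end{equation}
and likewise for $\psi$. Expanding,
\begin{equation}\label{eq:nu}
\nu_{ys}=m+(y-p)a+(s-\rho)b+(y-p)(s-\rho)c.
\end{equation}
In particular,
\[
\nu_{11}-\nu_{00}=a+b+(1-p-\rho)c,\qquad \nu_{01}-\nu_{10}=-a+b+(\rho-p)c.
\]
Let $\Delta_\pm$ denote the value at $W_\pm$ minus the value at $H$. Passing from $H$ to $W_+$ adds only points of $G$ and removes only points of $G^c$. The reverse holds for $W_-$. Therefore
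\begin{align*}
\Delta_+a+\Delta_+b+(1-p-\rho)\Delta_+c&\ge-\nu_{11}(G^c)-\nu_{00}(G),\\
-\Delta_-a+\Delta_-b+(\rho-p)\Delta_-c&\ge-\nu_{01}(G)-\nu_{10}(G^c).
\end{align*}
By (\ref{eq:nu}) and Proposition \ref{prop:basic}, the four masses on the right add up to
\[
2(1-\alpha)+(1-2\rho)\big((1-p)c_0-c(G)\big)\le2(1-\alpha)+2\lambda B.
\]
Also, $\Delta_\pm b=\kappa/2-\beta$, $|\Delta_\pm c|\le3B$ and $|1-p-\rho|+|\rho-p|=\lambda$. Adding the two inequalities gives
\[
a(W_+)-a(W_-)\ge2\beta-\kappa-2(1-\alpha)-5\lambda B=\kappa-5\lambda B.
\]
Both products $a(W_\pm)\,\kappa/2$ lie in $J$, which has length $B/2$. Hence $\kappa(\kappa-5\lambda B)\le B$, which is the claim.

\subsection{Part (iii)}
By (\ref{eq:pos}), the product $\big(1+(1_{G^c}-p)\phi\big)\big(1+(1_{H^c}-\rho)\psi\big)$ is nonnegative. Write $\sigma_W=2\cdot1_W-1$. Taking expectations,
\[
0\le1-\alpha-\beta+\tfrac14\,\E\big[\phi\psi\,(\sigma_G+2p-1)(\sigma_H+2\rho-1)\big].
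\]
For a group $W$ of degree $r$, we have $|\E[\phi\psi\sigma_W]|=|2c(W)-c_0|\le3B$. Thus, whenever $r\ge n$,
\begin{equation}\label{eq:xor}
4\kappa\le\big|\E[\phi\psi\,\sigma_G\sigma_H]\big|+7B.
\end{equation}
Almost surely $\sigma_G\sigma_H=\sigma_{\{gh>0\}}$. If $r\ge j+k$, this gives $4\kappa\le10B$.

\subsection{Part (iv)}
The group $W_t'$ has degree $j+k+n\le r$. For $t>0$, almost surely,
\begin{equation}\label{eq:sum}
1_{W_t}+1_{W_t'}=1_G+1_H.
\end{equation}
Indeed, all four indicators agree where $gh>0$, and both sides equal one where $gh<0$.

We may assume that $B<\alpha\beta$. Then $|a(H)|\le B/(2\beta)<\alpha$, so some $t>0$ has $a(W_t)=(a(H)+\alpha)/2$. By (\ref{eq:sum}), $a(W_t')$ has the same value, and
\[
a(W_t)b(W_t)+a(W_t')b(W_t')=\tfrac12\big(a(H)+\alpha\big)\big(\beta+b(G)\big).
\]
Repeating the argument with $-g$ gives two groups whose products add up to $\frac12(a(H)-\alpha)(\beta-b(G))$. All four products lie in $J$. Subtracting the second sum from the first yields
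\[
\alpha\beta+a(H)\,b(G)\le B.
\]
Finally, $\beta a(H)$ and $\alpha b(G)$ lie in $J$, which contains zero and has length $B/2$. Their product is thus at least $-B^2/16$. So $a(H)b(G)\ge-B^2/(16\alpha\beta)\ge-B/16$, and $\alpha\beta\le17B/16$. \qed

\subsection{Distributions with atoms}\label{app:atoms}
For an arbitrary distribution, the lower bounds hold in the forms $\kappa^2/9$, $2\kappa/5$ and $\alpha\beta/5$.

The perturbation above still makes $g,h\ne0$ almost surely, so part (iii) is unchanged. It also ensures that each set $\{h+tg=0\}$ is, up to a null set, empty or a single atom. When $W_t$ crosses an atom $x$, let the weight of $x$ in $1_{W_t}$ vary through $[0,1]$, and give $x$ the complementary weight in $1_{W_t'}$. This restores the intermediate value property and preserves (\ref{eq:sum}) and all the linear inequalities.

The jumps at $x$ satisfy $|\Delta a\,\Delta b|=\Pr(x)\,|\Delta c|\le3B$. So along a jump, $ab$ stays within $3B/4$ of the linear interpolation of its end values, which lie in $J$. The products for these fractional groups therefore lie in an interval of length $2B$. The proofs of (ii) and (iv) now give $\kappa(\kappa-5\lambda B)\le4B$ and $\alpha\beta\le4B+B/16$.

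\section{Proof of Proposition \ref{prop:normal}}
Let $P$ have degree at most $r$. We may assume $P\ne0$, since $P=-1$ also defines the empty group. Substituting $x=(g+z_1^k,h+z_2^j,z_1,z_2)$ gives a unique expansion
\[
P=\sum_{i=0}^rg^iP_i(h,z).
\]
Put $P_i^0(z)=P_i(0,z)$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients.

\textbf{Degree constraints.} Suppose that $P_l=0$ for all $l<i$. Then $P=g^iQ$, where $Q$ is a polynomial in $x$ of degree at most $r-ik$. If $ik>r$, this forces $P=0$. If $ik+j>r$, then $\deg Q<j$, so we can write
\[
Q=\sum_{0\le l,l'<j}Q_{ll'}(x_1,x_3)\,x_2^lx_4^{l'}.
\]
Setting $g=0$ in $Q$ gives
\[
P_i=\sum_{l,l'}Q_{ll'}(z_1^k,z_1)\,(h+z_2^j)^lz_2^{l'},\qquad
P_i^0=\sum_{l,l'}Q_{ll'}(z_1^k,z_1)\,z_2^{jl+l'}.
\]
The exponents $jl+l'$ are distinct, so $P_i^0=0$ implies $P_i=0$.

These statements are inclusions between kernels of linear maps on a finite-dimensional space. Hence there is a constant $M=M(j,k,r)$ such that every $P$ of degree at most $r$ satisfies
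\begin{equation}\label{eq:M}
\begin{aligned}
\|P_i\|&\le M\textstyle\sum_{l<i}\|P_l\|&&\text{if }ik>r,\\
\|P_i\|&\le M\|P_i^0\|+M\textstyle\sum_{l<i}\|P_l\|&&\text{if }ik+j>r.
\end{aligned}
\end{equation}

\textbf{The dominant power.} Let $\tau=|g|=e^{-L(2-u)}\le e^{-L}$. Let $i(u)$ be the smallest index that maximizes $\tau^i\|P_i\|$. It is nondecreasing in $u$ because $\tau$ is increasing. For $i=i(u)$, we have $P_i\ne0$ and $\sum_{l<i}\|P_l\|\le re^{-L}\|P_i\|$. Require $Mre^{-L}\le1/2$. Then (\ref{eq:M}) shows that every value $i$ taken by $i(u)$ satisfies $ik\le r$, and that $\|P_i\|\le2M\|P_i^0\|$ if $ik+j>r$.

Define $F_i=\sign P_i^0(z)$ if $ik+j>r$, and $F_i=\sign P_i(\varepsilon\zeta,z)$ otherwise, with $\sign0=-1$.

\textbf{Choice of parameters.} For a random vector $Y$ with a density and polynomials $Q$ of bounded degree,
\begin{equation}\label{eq:anti}
\lim_{t\to0^+}\ \sup_{\|Q\|=1}\Pr(|Q(Y)|\le t)=0.
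\end{equation}
Otherwise, compactness and the reverse Fatou lemma would give a nonzero $Q$ with $\Pr(Q(Y)=0)>0$. We exclude three events of probability at most $\delta/3$ each, with choices that do not depend on $P$.
\begin{enumerate}
\item For each value $i$ of $i(u)$ with $ik+j>r$, and for $\varepsilon\le1$,
\[
|P_i(\varepsilon\zeta,z)-P_i^0(z)|\le\varepsilon\|P_i\|\le2M\varepsilon\|P_i^0\|.
\]
By (\ref{eq:anti}) with $Y=z$, we can fix $\varepsilon$ so that $P_i$ has the sign $F_i$ for all these $i$, outside an event of probability $\delta/3$.
\item Apply (\ref{eq:anti}) with $Y=(\varepsilon\zeta,z)$. For large $L$, outside an event of probability $\delta/3$, every nonzero $P_i$ satisfies $|P_i(\varepsilon\zeta,z)|>re^{-\sqrt L}\|P_i\|$.
\item For $l\ne l'$ with $P_l,P_{l'}\ne0$, the logarithm of $\tau^l\|P_l\|/(\tau^{l'}\|P_{l'}\|)$ is affine in $u$, with slope at least $L$ in absolute value. It lies in $[-\sqrt L,\sqrt L]$ with probability at most $2/\sqrt L$. So for large $L$, outside an event of probability $\delta/3$, we have $\tau^l\|P_l\|\le e^{-\sqrt L}\tau^{i(u)}\|P_{i(u)}\|$ for all $l\ne i(u)$.
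\end{enumerate}
Outside these events, with $i=i(u)$,
\[
\Big|\sum_{l\ne i}g^lP_l\Big|\le re^{-\sqrt L}\tau^i\|P_i\|<|g^iP_i|.
\]
Hence $\sign P=\xi^iF_i$. \qed

\section{Proof of Theorem \ref{thm:main}: Upper Bounds}\label{app:upper}
For parts (i)--(iii), we may assume $k\ge j$, because the problem is symmetric in $(f,k,p,\alpha)$ and $(\gamma,j,\rho,\beta)$. Use the instance (\ref{eq:embed}), (\ref{eq:instance}). It has the required rates, with $a(\{g>0\})=\alpha$ and $b(\{h>0\})=\beta$. If $\alpha=1$ then $f=\I\{g>0\}$, and if $\beta=1$ then $\gamma=\I\{h>0\}$, almost surely. We use two facts:
\begin{itemize}
\item $\phi$ is a function of $(u,\xi)$, has mean zero given $(u,\zeta,z)$, and vanishes for $u\ge\alpha$.
\item $\psi$ is a function of $(u,\zeta)$, has mean zero given $(u,\xi,z)$, and vanishes for $u\le1-\beta$.
\end{itemize}
In particular, $c_0=0$. By Propositions \ref{prop:stable} and \ref{prop:normal}, with $\delta\to0$, it suffices to bound the bias of a set $T$ of the form (\ref{eq:normal}). Choose $u_0\in[0,1]$ so that $i(u)=0$ for $u<u_0$ and $i(u)\ge1$ for $u>u_0$.

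For $u<u_0$, membership in $T$ does not depend on $\xi$. This range therefore contributes nothing to $a(T)$ or $c(T)$. Since $|\E[\phi1_T\mid u]|\le\E[[\phi]^+\mid u]\le1$, we obtain
\begin{equation}\label{eq:a}
|a(T)|\le[\alpha-u_0]^+.
\end{equation}

\textbf{Part (i).} If $r<k$, then $i\equiv0$. So $a(T)=c(T)=0$, and the bias is zero by (\ref{eq:bias}).

\textbf{Part (ii).} Here $r<j+k\le2k$. For $u>u_0$, we thus have $i(u)=1$, and $F_1$ does not depend on $\zeta$. This range contributes nothing to $b(T)$ or $c(T)$. Hence $c(T)=0$.

Let $\theta_\pm=\Pr(F_0=1\mid\pm\zeta>0)$ and $\theta=|\theta_+-\theta_-|$. Then $|b(T)|=\theta\,[u_0-(1-\beta)]^+$. By (\ref{eq:a}), the bias is zero unless $\theta>0$ and $1-\beta<u_0<\alpha$. In that case,
\[
|a(T)b(T)|\le\theta\kappa^2/4.
\]
It remains to bound the size of $T$. Both $\theta_++\theta_-$ and $(1-\theta_+)+(1-\theta_-)$ are at least $\theta$. Each of $p,1-p,\rho,1-\rho$ is at least $(1-\lambda)/2$. So, given $u$, each of $T$ and $T^c$ has probability
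\begin{itemize}
\item at least $\theta/2$ if $u\le1-\beta$,
\item at least $(1-\lambda)\theta/2$ if $1-\beta<u<\alpha$,
\item exactly $1/2$ if $u\ge\alpha$.
\end{itemize}
The middle range has length $\kappa$. Hence $\min\{m,1-m\}\ge\theta(1-\lambda\kappa)/2$, and so $m(1-m)\ge\theta(1-\lambda\kappa)/4$. By (\ref{eq:bias}),
\[
\frac{\bias(T)}V=\frac{|ab|}{m(1-m)}\le\frac{\kappa^2}{1-\lambda\kappa}.
\]

\textbf{Part (iii).} Here $r<2k+j$. Suppose first that $\alpha\le1-\beta$. Then $\phi\psi\equiv0$, so $c(T)=0$. If $a(T)\ne0$, then $u_0<\alpha$ by (\ref{eq:a}), and so $i(u)\ge1$ for all $u>1-\beta$. For such $u$ there are two cases.
\begin{itemize}
\item If $i(u)=1$, then $\Pr(T\mid u,\zeta,z)=1/2$, because $\xi$ is a fair sign there.
\item If $i(u)\ge2$, then membership in $T$ does not depend on $\zeta$, because $2k+j>r$.
\end{itemize}
In both cases $\E[\psi1_T\mid u]=0$, so $b(T)=0$. Thus $a(T)b(T)=0$ always, and the bias is zero.

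If $\kappa>0$, compare with the instance in which $\alpha$ is replaced by $1-\beta\ge0$, keeping the same functions $i$ and $F_i$. The two triples $(\by,\bs,1_T)$ can be coupled to agree unless $1-\beta\le u<\alpha$. Proposition \ref{prop:stable} gives $\bias(T)\le2\kappa$.

\textbf{Part (iv).} Take any distribution without atoms that has $\Pr(x_1>0)=p$ and $\Pr(x_2>0)=\rho$. Set
\[
f=p+\alpha(\I\{x_1>0\}-p),\qquad\gamma=\rho+\beta(\I\{x_2>0\}-\rho).
\]
Then $a(\{x_1>0\})=\alpha$ and $b(\{x_2>0\})=\beta$. Every conditional covariance of $f$ and $\gamma$ is at most $\alpha\beta/4$ in absolute value. \qed

\section{Proof of Corollaries \ref{cor:ramp} and \ref{cor:acc}}
\begin{proof}[Proof of Corollary \ref{cor:ramp}]
Use (\ref{eq:embed}) with $j=k=1$. Let $\xi$ and $\sign\zeta$ be independent fair signs, independent of $(u,|\zeta|)$. Fix a small $\delta'>0$.
\begin{itemize}
\item For $u<1/2$, let $\gamma=\I\{\xi=1\}$ and let $|\zeta|$ be uniform on $[0,w\delta']$.
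\item For $u\ge1/2$, let $\gamma=1/2$ and let $|\zeta|$ be uniform on $[w/2,1/2]$.
\end{itemize}
Put $2\eta-1=\zeta+w/2\in[-1,1]$. This is affine in $x$ because $\zeta=(x_2-x_4)/\varepsilon$.

The pointwise minimizer of the objective in (\ref{eq:program}) is $f=\min\{1,[1/2+\zeta/w]^+\}$. It satisfies the constraint, since flipping $\xi$ preserves $f$ and negates $\gamma-1/2$. It is therefore the solution, even among rules that see $\bs$. We have $p=\rho=1/2$, $a(\{\zeta>0\})\ge1/2$ and $b(\{\xi=1\})=1/2$, and both sets are halfspaces. Theorem \ref{thm:main}(iv) gives $B_3\ge4/17$.

Now replace $f$ by $1/2$ on $u<1/2$. This changes $f$ by at most $\delta'$, and $f=\I\{\zeta>0\}$ on $u\ge1/2$. The first case of part (iii) in Appendix \ref{app:upper}, with $\phi$ and $\psi$ exchanged, shows that every set (\ref{eq:normal}) with $r=2$ then has zero bias. That argument does not use the law of $|\zeta|$. Propositions \ref{prop:stable} and \ref{prop:normal}, the latter with error $\delta'$, give $B_2\le4\delta'/V=64\delta'$ for the original $f$.
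\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:acc}]
Since $p=1/2$, the accuracy is $(1+\alpha)/2$ with $\alpha=a(\{\mathbf y=1\})$. We may assume $\alpha>0$. Here $\beta=1$, $\kappa=\alpha$, $\lambda=0$ and $V=1/16$. Theorem \ref{thm:main} gives $\alpha^2\le16\epsilon$ for halfspaces and $2\alpha/5\le16\epsilon$ for groups of degree two. For tightness, use (\ref{eq:instance}) with $j=k=1$, $\beta=1$, any $\alpha<4\sqrt\epsilon$, and $\mathbf y=\I\{g>0\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:range}}
\textbf{Lower bound.} Here $\alpha=1$ and $\kappa=\beta$, so Theorem \ref{thm:main}(ii) gives $B_1\ge\beta^2$. For the other term we use (\ref{eq:xor}), whose proof does not need general position.

Let $N=\lceil\log_2R\rceil$. A dyadic partition of unity gives a fixed odd function $\chi\in C_c^\infty(\R)$ with $\sum_{l=0}^N\chi(2^{-l}t)=\sign t$ for $1\le|t|\le2^N$. With $\Psi(y)=\chi(y_1)\chi(y_2)$, almost surely
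\[
\sigma_G\sigma_H=\sum_{l,l'=0}^N\Psi(2^{-l}g,\,2^{-l'}h).
\]
Let $v_\theta=(\cos\theta,\sin\theta)$. Fourier inversion in polar coordinates gives
\[
\Psi(y)=\int_0^\pi\Psi_\theta(v_\theta\cdot y)\,d\theta,\qquad
\Psi_\theta(t)=\frac1{4\pi^2}\int_\R|\omega|\,\hat\Psi(\omega v_\theta)\,e^{\mathrm i\omega t}\,d\omega.
\]
Each $\Psi_\theta$ vanishes at infinity. The function $\omega|\omega|\hat\Psi(\omega v_\theta)$ and its derivative are bounded in $L^2$ uniformly in $\theta$. By Plancherel's theorem, so is $(1+|t|)\Psi_\theta'(t)$. The Cauchy--Schwarz inequality then gives $\|\Psi_\theta'\|_1\le K$ for an absolute constant $K$. Consequently,
\[
\Psi(y)=\int_0^\pi\!\!\int_\R\Psi_\theta'(t)\,\I\{v_\theta\cdot y>t\}\,dt\,d\theta.
\]
At $y=(2^{-l}g,2^{-l'}h)$, each indicator is that of a group of degree one, for which $|c|\le2B_1$. So (\ref{eq:xor}) gives $4\beta\le\big(2\pi K(N+1)^2+7\big)B_1$, as required.

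\textbf{Upper bound.} Let $L=(\log R)/4\ge1$. Take independent variables: $u_1,u_2$ uniform on $[0,1]$, fair signs $\xi_1,\xi_2$, and $t\in\{0,1\}$ with $\Pr(t=0)=\beta$. Set
\[
\bx=\big(\xi_1e^{Lu_1},\ \xi_2e^{L(u_2+3t)}\big),\qquad f=\I\{x_1>0\}.
\]
Let $\gamma=\I\{x_2>0\}$ if $t=0$, and $\gamma=1/2$ if $t=1$. The hypotheses hold with $g=x_1$ and $h=x_2$, and $c_0=0$.

Consider $W=\{w_0+w_1x_1+w_2x_2>0\}$ with $(w_0,w_1,w_2)\ne0$. The sum has the sign of its term of largest magnitude, unless the three magnitudes satisfy the triangle inequalities. If some coefficient is zero, this exception has probability zero. Otherwise, the point $(\log|w_1x_1/w_0|,\log|w_2x_2/w_0|)$ has density at most $L^{-2}$ given $t=0$, and the exception confines it to a fixed planar set. The part of that set on which the constant term is largest has area
\[
\int_{-\infty}^0-\log(1-e^s)\,ds=\frac{\pi^2}6.
\]
The other two parts are its images under area-preserving linear maps. So the total area is $\pi^2/2$, as in \cite{passare}.

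Let $T$ agree with $W$ on $t=1$ and follow the sign of the largest term on $t=0$. By Proposition \ref{prop:stable},
\[
\bias(W)\le\bias(T)+\pi^2\beta/L^2.
\]
Given $t=0$ and $(u_1,u_2)$, the set $T$ depends on at most one of the two signs. Since $\psi=0$ on $t=1$, we get $c(T)=0$. Let $m_0,m_1,m_2$ be the probabilities that $t=0$ and the respective term is largest. They add up to $\beta$, and $|b(T)|=m_2$. If $m_2=0$, the bias of $T$ is zero.

If $m_2>0$, then $|w_2|e^L\ge\max\{|w_0|,|w_1|\}$. On $t=1$, this implies
\[
|w_2x_2|\ge|w_2|e^{3L}>|w_2|e^L(1+e^L)\ge|w_0|+|w_1x_1|.
\]
So $T=\{w_2x_2>0\}$ there. It follows that $|a(T)|=m_1$ and $m(T)=(1\pm m_0)/2$. Hence
\[
\frac{\bias(T)}V=\frac{4m_1m_2}{1-m_0^2}\le\frac{(\beta-m_0)^2}{1-m_0^2}\le\frac{\beta^2(1-m_0)^2}{1-m_0^2}\le\beta^2.
\]
We conclude that $B_1\le\beta^2+256\pi^2\beta/\log^2R$. \qed

\end{document}
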